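# Optimizing a Linear Function over the Efficient Set of a Gaussian Multiple Objective Linear Program with $n^\varepsilon$ Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $Q$ of maximizing a linear function over the efficient set of a random multiple objective linear program. There are $n$ variables, a fixed number $k$ of criteria, and $m$ inequalities, where $m/n$ stays in a compact subset of $(2,\infty)$. The right-hand sides lie in a fixed positive interval, and all other data are independent standard Gaussian variables. For every fixed $\varepsilon>0$ we prove that two statements hold, except with superpolynomially small probability. First, the number of efficient extreme points is within a factor $n^{\varepsilon}$ of $n^{3(k-1)/2}$. Second, a simple algorithm finds an exact global optimum of $Q$ with at most $n^\varepsilon$ weighted-sum linear programs and $O(n^{3+\varepsilon})$ further arithmetic operations. The algorithm does not certify optimality. Both results rest on a sensitivity law: turning the objective of such a linear program by a small angle $\delta\geq n^{-3/2+\varepsilon}$ moves its optimal vertex by $\delta^{2/3}n^{o(1)}$.

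**Key words.** average-case analysis, global optimization, multiple objective linear programming, nadir point, optimization over efficient sets.

## 1. Introduction

Let $A$ be an $m\times n$ matrix, let $X=\{x\in R^n: Ax\le b\}$, and let $C$ be a matrix whose $k\ge2$ rows are the criteria. The associated multiple objective linear program (MOLP), called $P$, is

$$\mathrm{VMAX}\{Cx: x\in X\}.\tag{1}$$

DEFINITION 1.1. The efficient set $E^P$ consists of those $\bar x\in X$ for which $x\in X$ and $Cx\ge C\bar x$ imply $Cx=C\bar x$.

Given $v\in R^n$, we are interested in the nonconvex problem $Q$:

$$\max\{v^tx: x\in E^P\}.\tag{2}$$

Much of the appeal of $Q$ lies in the hope of selecting the best efficient point at far less cost than generating $E^P$. This hope motivates the cutting plane methods of Philip (1972) and Ecker and Song (1994), the relaxation method of Benson (1991), the face search of Sayin (2000), and the bilinear algorithm of Jorge (2005). The worst case is discouraging: it is already NP-hard to decide whether a given variable is ever used by the solutions of a one-parameter linear program (Disser and Skutella (2018)).

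Random instances behave differently. Jorge (2005) found that his algorithm needed very few iterations, and left the explanation open. His tables contain a second surprise. For a random dense $v$ and problems of size $30\times30$, the mean times for $k=3,5,7$ are about 63, 24 and 50 seconds, although efficient sets normally grow quickly with $k$. This suggests a precise question. On random instances, must the exponent in the cost of solving $Q$ grow with $k$?

We show that it need not, for fixed $k$ in the dense Gaussian model of Section 2.1, where $m$ is proportional to $n$ with ratio above 2. For every fixed $\varepsilon>0$ the following hold with overwhelming probability.

* Problem $P$ has between $n^{3(k-1)/2-\varepsilon}$ and $n^{3(k-1)/2+\varepsilon}$ efficient extreme points. The same bounds hold for its maximal efficient faces (Corollary 3.1).
* An exact optimum of $Q$ is found by solving at most $n^\varepsilon$ linear programs over $X$ and visiting at most $n^\varepsilon$ further bases (Theorem 4.1). The same is true of each coordinate of the nadir point (Corollary 4.1).

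Our distribution is not the sparse integer one used by Jorge, and our algorithm is different from his. It finds the optimum without producing a proof of optimality.

Earlier probabilistic work concerns mainly sizes and optimal values. Borgwardt (1987) analyzed one-parameter objectives under rotation-invariant data. For Gaussian data and $m\to\infty$ he obtained paths of expected length of order $n^{3/2}\sqrt{\log m}$. Küfer (1998) studied the mean number of efficient vertices in Borgwardt's model as $m\to\infty$ in fixed dimension, and Haimovich (1983) treated a sign-invariant model. Smoothed bounds for discrete Pareto sets, such as those of Brunsch and Röglin (2015), have exponents that grow with $k$. Stojnic (2024) and Bakhshi et al. (2024) determined the asymptotic optimal value of a single Gaussian linear program. We know of no earlier average-case bound for solving $Q$ exactly whose exponent is independent of $k$.

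Our method is to regard the value of $v$ at the weighted-sum optimum as a random field on the simplex of weights. We prove that this field has increments of order $\delta^{2/3}$ at distance $\delta$, almost down to the scale of one pivot. We then show that this roughness leaves very few nearly optimal weights at each scale, so that a coarse-to-fine search can discard almost everything. The search follows the optimistic principle of Munos (2011), which Grill et al. (2018) applied to Brownian motion. The work here lies in proving that random linear programs have the required structure.

Section 2 gives the model and the tools. Section 3 contains the structural theorems. Section 4 states and analyzes the algorithm, and Section 5 closes the paper.

## 2. Definitions and Preliminaries

### 2.1. THE RANDOM MODEL

Fix $k\ge2$ and $\rho\ge3$. Throughout the paper we assume that:

* $(2+1/\rho)n\le m\le\rho n$;
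* $b\in[1,\rho]^m$ is deterministic;
* the entries of $A$, $C$ and $v$ are independent $N(0,1)$ variables.

We write $a_i^t$ for the rows of $A$, $e$ for a vector of ones, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The letter $K$ denotes positive constants independent of $n$, which may change from line to line. We take $n$ large and use exact real arithmetic.

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$. Following Erdős et al. (2013), we use a notation that suppresses subpolynomial factors.

DEFINITION 2.1. For nonnegative random variables, $\xi\prec\zeta$ means that $\xi\le n^\eta\zeta$ w.o.p. for every fixed $\eta>0$. We write $\xi\approx\zeta$ if $\xi\prec\zeta\prec\xi$, and $O_\prec(\zeta)$ for a term whose absolute value is $\prec\zeta$.

All estimates are uniform in deterministic parameters such as weights and radii. They therefore hold simultaneously for polynomially many parameter values. If $\xi\le K$ and $\xi\prec\zeta$ for a deterministic $\zeta\ge n^{-K}$, then every fixed moment $\mathbb E\xi^p$, conditional or not, is $\prec\zeta^p$.

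### 2.2. SOME RESULTS ON GAUSSIAN VECTORS

Let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors. We use four standard facts. See Ledoux and Talagrand (1991) for (G1) and (G3), Pisier (1986) for (G2), and O'Donnell (2014, Chapter 11) for (G4).

**(G1)** The vector $g$ lies within distance $t$ of a given set of Gaussian measure at least $1/2$ with probability at least $1-\exp(-t^2/2)$. A 1-Lipschitz function of $g$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2)$.

**(G2)** For Lipschitz $H$ and $p\ge1$, we have $\mathbb E|H(g)-\mathbb EH(g)|^p\le K_p\,\mathbb E|\nabla H(g)|^p$.

**(G3)** (Symmetrization and contraction.) If $\psi$ is 1-Lipschitz, $\psi(0)=0$ and $\mathcal D$ is bounded, then
$$\mathbb E\sup_{d\in\mathcal D}\Big|\sum_{l=1}^{q}\big(\psi(g_l^td)-\mathbb E\psi(g_l^td)\big)\Big|\le4\sqrt q\;\mathbb E\sup_{d\in\mathcal D}|g^td|.$$

**(G4)** (Hermite expansion.) For bounded measurable $f:R^n\to R^n$ there are summable $\gamma_p\ge0$ such that, for a standard Gaussian $k\times n$ matrix $G$ and all unit vectors $\theta,\theta'$,
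$$\mathbb E\,f(G^t\theta)^tf(G^t\theta')=\sum_{p\ge0}\gamma_p(\theta^t\theta')^p.$$

LEMMA 2.1. *Let $Z_1,\dots,Z_M$, with $M\le n^K$, be independent Gaussian variables with variance 1 and arbitrary means. Then w.o.p. at most $6\log^2n$ of them lie within $\log^{-2}n$ of their maximum.*

*Proof.* We may assume $M>\log^2n$. Choose $T$ with $\sum_i\Pr(Z_i>T)=\log^2n$. The maximum exceeds $T$ with probability at least $1-\exp(-\log^2n)$.

The Gaussian hazard rate at $t$ is at most $1+\max(t,0)$. Hence lowering $T$ by $\log^{-2}n$ at most doubles each term with $T-\mathbb EZ_i\le\log n$, while the other terms total $o(1)$. The expected number of variables above the lowered threshold is thus at most $3\log^2n$. Chernoff's bound finishes the proof. □

### 2.3. BASES AND WEIGHTS

A *basis* is a set $B$ of $n$ row indices. Put $x_B=A_B^{-1}b_B$, and call $B$ *feasible* if $x_B\in X$. Almost surely every $A_B$ is invertible, and no point makes $n+1$ constraints tight. We call $A$ *regular* if, in addition,
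$$\|A\|\le K_0\sqrt n,\qquad \tfrac12\sqrt n\le|a_i|\le2\sqrt n\ \text{ for all } i,\qquad |x|\le K_0\ \text{ on }X.$$
Note that $\|A_B\|\le K_0\sqrt n$ implies $|x_B|\ge1/K_0$.

For regular $A$, let $h(c)=\max_{x\in X}c^tx$ and let $x(c)$ be the lexicographically first maximizer. For irregular $A$ set both to zero. Thus $h$ is convex and $K_0$-Lipschitz, with gradient $x(c)$ almost everywhere.

LEMMA 2.2. *For a suitable constant $K_0$, the matrix $A$ is regular w.o.p. For regular $A$, the number $w=\mathbb E_gh(g)$ is at least $\sqrt n/K$.*

*Proof.* The bounds on $\|A\|$ and $|a_i|$ are standard. Let $U$ be the set of nonnegative unit vectors of $R^m$. The min-max inequality of Gordon (1985) gives
$$\mathbb E\min_{|z|=1}\max_{u\in U}u^tAz\ \ge\ \mathbb E\max_{u\in U}u^tg-\sqrt n=\sqrt{m/2}-\sqrt n-o(\sqrt n)\ \ge\ \sqrt n/K.$$
By (G1), w.o.p. every unit vector $z$ satisfies $\max_ia_i^tz\ge1/K$. This bounds $X$.

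The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák (1967)). So $\{z:|a_i^tz|\le2\sqrt n\text{ for all }i\}$, which is contained in $2\sqrt nX$, has volume at least $2^{-m}$. Hence $X$ has at least the volume of a ball of radius $1/K$. By Urysohn's inequality, balls minimize mean width at given volume, and the bound on $w$ follows. □

REMARK 2.1. Fix $A_B$ with $1/K_0\le|x_B|\le K_0$, and condition on $B$ being feasible. The other rows are then independent Gaussian vectors conditioned on $a_l^tx_B\le b_l$. Their slacks are independent, with densities at most $K$ everywhere and at least $1/K$ on $[0,1]$. Their components orthogonal to $x_B$ are standard Gaussian and independent of the slacks.

Let $\Lambda=\{\lambda\ge0:e^t\lambda=1\}$ and $x_\lambda=x(C^t\lambda)$. A point is efficient exactly when it maximizes $\lambda^tCx$ for some strictly positive $\lambda$ (Evans and Steuer (1973)). Hence $E^P$ is a union of optimal faces, and for regular $A$ problem $Q$ has an optimal vertex.

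The *region* of a feasible basis is the convex set
$$\Lambda_B=\{\lambda\in\Lambda:(A_B^t)^{-1}C^t\lambda\ge0\}.$$
We also use the boxes $U(\lambda,\delta)=\{\mu\in\Lambda:|\mu-\lambda|_\infty\le\delta\}$ and the grids
$$\Lambda(N)=\{\lambda\in\Lambda:N\lambda\text{ has positive integer entries}\}.$$
For $N\ge k$, every $\mu\in\Lambda$ is within $k/N$ of $\Lambda(N)$ in the maximum norm. To see this, round $(N-k)\mu$ while preserving its sum, and add $e$.

## 3. Theoretical Justification

### 3.1. THE OPTIMAL BASIS OF A RANDOM LINEAR PROGRAM

Let $c$ be a standard Gaussian vector independent of $A$. Let $B$ be its optimal basis, and put
$$x=x(c),\qquad y=(A_B^t)^{-1}c\ge0,\qquad u=b-Ax.$$
The edge directions $d^i$, $i\in B$, are the columns of $-A_B^{-1}$. They generate a cone $\mathcal K$ containing $X-x$. The *loss* of $d=\sum t_id^i\in\mathcal K$ is
$$\ell(d)=-c^td=\sum_{i\in B}y_it_i .$$
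This pairing of multipliers with slacks is the bilinear form minimized by Jorge (2005). He uses its zeros, whereas we need its rate of growth.

We first count small multipliers and small slacks. Put
$$\nu(t)=\#\{i\in B:y_i\le tn^{-3/2}\}+\#\{l\notin B:u_l\le t/n\}.$$

LEMMA 3.1.

*(a) For $t\ge1$ we have $\nu(t)\prec t$.*

*(b) For all $\eta,D>0$ there is a constant $q$ with $\Pr(\nu(n^{-\eta})>q)\le n^{-D}$ for large $n$.*

*(c) If $n^{-1+\eta}\le R\le1$ with $\eta>0$ fixed, then w.o.p. at least $nR/K$ rows $l\notin B$ have $u_l\le R$.*

*Proof.* By Remark 2.1, the probability that at least $q$ nonbasic slacks are at most $t/n$ is bounded by $(Kt/q)^q$, apart from a negligible event. The same remark and Chernoff's bound give (c).

Now condition on a regular $A$ and on $B$. The density of $y$ on the nonnegative orthant is proportional to $\exp(-|A_B^ty|^2/2)$. Put $\tau=tn^{-3/2}$ and $T=1/(\sqrt n\log n)$. The event $\max_i|a_i^tc|\le1/T$ holds w.o.p.

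For $I\subseteq B$ with $|I|=q$, let $Y$ be the set of $y$ in this event with $y_i<\tau$ for all $i\in I$. Translate $Y$ by $\tau z$, where $z\in\{0,\dots,\lfloor T/\tau\rfloor\}^I$. This gives at least $(T/\tau)^q$ disjoint subsets of the orthant. Each translation lowers the logarithm of the density by at most
$$q+\|A\|^2qT^2/2\le2q.$$
Hence $\Pr(Y)\le(K\tau/T)^q$. Summing over $I$ gives the bound $(Kt\log n/q)^q$.

Take $q=\lceil t\log^2n\rceil$ for (a), and a large constant $q$ for (b). □

The next lemma says that directions of small loss lie close to a subspace of small dimension.

LEMMA 3.2. *For each $j\ge1$ there are a subspace $V$ and vectors $r^i$, $i\in B$, determined by $(B,A_B,c)$, with $\dim V\prec j$ and $\max_i|r^i|\prec j^{-1/2}$, such that*
$$|g^td|\le|\pi_Vg|\,|d|+\frac{n^{3/2}}{j}\,\ell(d)\max_i|g^tr^i|\qquad(g\in R^n,\ d\in\mathcal K).\tag{3}$$
*Here $\pi_V$ denotes orthogonal projection onto $V$.*

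*Proof.* Let $J$ consist of the first $\min(n,\lceil j\log^2n\rceil)$ indices of $B$. Let $V$ be spanned by the $d^i$ with $i\in J$ or $y_i\le jn^{-3/2}$, and put $r^i=d^i-\pi_Vd^i$. Lemma 3.1 bounds $\dim V$. If $d=\sum t_id^i\in\mathcal K$, the coefficients $t_i$ with $r^i\ne0$ sum to at most $n^{3/2}\ell(d)/j$. This proves (3).

It remains to bound $|r^i|$ for $i\in B\setminus J$. We have $\sum_ly_l\le y^tb_B=h(c)\prec\sqrt n$, and therefore
$$y_i|a_i|^2=a_i^tc-\sum_{l\ne i}y_l\,a_i^ta_l\prec n.$$
Thus $y_i\prec1$.

Let $W=\{d:a_l^td=0\text{ for }l\in B\setminus(J\cup\{i\})\}$, a subspace of dimension $|J|+1$. Since
$$d^i+\mathrm{span}\{d^l:l\in J\}=\{d\in W:a_i^td=-1\},$$
we have $|r^i|\le1/|\pi_Wa_i|$.

On the event that a given $B$ is optimal, the joint density of $(A,y)$ is proportional to
$$\exp\big(-\tfrac12|A|^2-\tfrac12|A_B^ty|^2\big)\,|\det A_B|\;\mathbf 1\{y\ge0,\ Ax_B\le b\}.$$
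Fix $y$ and all rows except $a_i$. Let $\Pi$ be the two-dimensional linear span of the line $\{z:a_l^tz=b_l,\ l\in B\setminus\{i\}\}$. Both $x_B$ and $\det A_B$ depend on $a_i$ only through $\pi_\Pi a_i$. So the component of $a_i$ in $\Pi^\perp$ is Gaussian, with some mean and with covariance $(1+y_i^2)^{-1}$ times the identity.

The subspace $W\cap\Pi^\perp$ is now fixed, and has dimension at least $|J|-1$. A noncentral chi-square variable stochastically dominates a central one. Hence $|\pi_Wa_i|^2\ge|J|/(2+2y_i^2)$ w.o.p., uniformly in the conditioning. This gives $|r^i|\prec j^{-1/2}$. □

We can now prove that the loss grows at least cubically. A cubic relation between excess cost and distance was predicted for certain random combinatorial problems by Aldous and Percus (2003).

PROPOSITION 3.1. *Simultaneously for all $d\in X-x$,*
$$|d|^3\prec n^{-1/2}\ell(d)+n^{-3}.\tag{4}$$
*Consequently, simultaneously for all $c'\in R^n$,*
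$$|x(c')-x(c)|\prec n^{-1/4}|c'-c|^{1/2}+n^{-1}.\tag{5}$$

*Proof.* Fix $\eta>0$ and $R\in[n^{-1+\eta},1]$. Let
$$\mathcal D=\{d\in\mathcal K:|d|=R,\ \ell(d)\le n^{1/2-2\eta}R^3\}.$$
We claim that w.o.p. no $d\in\mathcal D$ satisfies $x+d\in X$.

Apply (3) with $j=n^{1-\eta}R$ and average over a Gaussian $g$. This gives
$$\mathbb E_g\sup_{d\in\mathcal D}|g^td|\prec j^{1/2}R+(n/j)^{3/2}n^{1/2-2\eta}R^3=2n^{-\eta/2}R\sqrt{nR}.\tag{6}$$

Write $d=\alpha x+d'$ with $d'\perp x$, so that $|\alpha|\le KR$. By Lemma 2.2 and (G1), w.o.p. $c^tx\ge\sqrt n/K$ and $|c|\le2\sqrt n$. The identity $\alpha c^tx=-\ell(d)-c^td'$ then gives $|\alpha|\le K(n^{-2\eta}R+|d'|)$. Since $R\le K_0|\alpha|+|d'|$, we obtain $|d'|\ge R/K$. By Jensen's inequality, (6) remains true with $d'$ in place of $d$.

Condition on $(B,A_B,c,u)$, and let $T=\{l\notin B:u_l\le R\}$. By Lemma 3.1(c) we may assume $|T|\ge nR/K$. For $l\in T$ we have $0\le a_l^tx\le\rho$. So there is a constant $K_1$ such that $a_l^td'>K_1R$ implies $a_l^td>R\ge u_l$, which makes $x+d$ infeasible.

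Put $\psi(s)=\max(s-K_1R,0)$. By Remark 2.1, $a_l^td'$ is $N(0,|d'|^2)$, and so
$$\mathbb E\sum_{l\in T}\psi(a_l^td')\ge|T|R/K\qquad(d\in\mathcal D).$$
By (G3) and (6), the largest deviation of this sum from its mean, over $d\in\mathcal D$, has expectation $o(|T|R)$. That deviation is an $R\sqrt{|T|}$-Lipschitz function of the rows. Since $|T|\ge n^\eta/K$, (G1) shows that w.o.p. all the sums are positive. This proves the claim.

Apply the claim to all dyadic $R\in[n^{-1+\eta},1]$. Any $d\in X-x$ with $|d|\ge2n^{-1+\eta}$ can be shrunk to such a length $R\ge|d|/K$, and it remains feasible. Hence $\ell(d)\ge n^{1/2-2\eta}|d|^3/K$. As $\eta$ is arbitrary, (4) follows.

For $d=x(c')-x(c)$, optimality gives $\ell(d)\le(c'-c)^td\le|c'-c|\,|d|$. Substituting this in (4) gives (5). □

### 3.2. THE TWO-THIRDS LAW

THEOREM 3.1. *Let $c,g$ be standard Gaussian vectors, independent of each other and of $A$. For $0<\delta\le1$ put $d=x(c+\delta g)-x(c)$ and $\bar\delta=\max(\delta,n^{-3/2})$.*

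*(a) We have $|d|\prec\bar\delta^{2/3}$ and $0\le\ell(d)/\delta\le g^td\prec\sqrt n\,\bar\delta$.*

*(b) If $\delta\ge n^{-3/2+\eta}$ with $\eta>0$ fixed, then $|d|\approx\delta^{2/3}$ and $g^td\approx\sqrt n\,\delta$.*

*Proof.* (a) Optimality of the two vertices gives $0\le\ell(d)\le\delta g^td$. The objects $V$ and $r^i$ of Lemma 3.2 are independent of $g$, so (3) gives
$$g^td\prec j^{1/2}|d|+(n/j)^{3/2}\delta\,g^td.$$
Take $j=n^{1+\eta'}\bar\delta^{2/3}$. The coefficient of $g^td$ on the right is then at most $n^{-3\eta'/2}$, and that term can be absorbed on the left. Since $\eta'>0$ is arbitrary,
$$g^td\prec\sqrt n\,\bar\delta^{1/3}|d|.\tag{7}$$
Now (4) gives $|d|^3\prec\bar\delta^{4/3}|d|+n^{-3}$, whence $|d|\prec\bar\delta^{2/3}$. Together with (7), this proves (a).

(b) Define
$$H_{z,r}(g)=h(z+rg)-h(z)-r\,g^tx(z)\ge0,\qquad\Psi(z,r)=\mathbb E_gH_{z,r}(g).$$
Let $z$ be standard Gaussian and $n^{-3/2}\le r\le2$. The gradient of $H_{z,r}$ is $r(x(z+rg)-x(z))$. Its norm is bounded, and by (a) it is $\prec r^{5/3}$; for $r>1$ this is trivial. Apply (G2) conditionally on $(A,z)$, with $p$ arbitrarily large. Markov's inequality gives
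$$H_{z,r}(g)=\Psi(z,r)+O_\prec(r^{5/3}).\tag{8}$$

We prove, by descending through the scales, that
$$\sqrt n\,\delta^2\prec\Psi(c,\delta).\tag{9}$$
For $\delta=1$, (8) and (G1) give $\Psi(c,1)=(\sqrt2-1)w+O_\prec(1)$, and Lemma 2.2 applies.

Now let $\delta=tn^{-3/2}$ with $t\ge n^\eta$. Suppose that (9) is known at the scale $r_1=\min(t^{11/10}n^{-3/2},1)\ge\delta$. Write $c=(z+r_1g_1)/a$, where $a=\sqrt{1+r_1^2}$ and $z,g_1,g$ are independent standard Gaussian vectors. Then
$$a(c+\delta g)=z+r_2g_2,\qquad r_2^2=r_1^2+a^2\delta^2\le3r_1^2,$$
where $g_2$ is standard Gaussian and independent of $z$. By homogeneity of $h$,
$$aH_{c,\delta}(g)=H_{z,r_2}(g_2)-H_{z,r_1}(g_1)-a\delta\,g^t\big(x(c)-x(z)\big).$$
The last term is $O_\prec(\delta r_1^{2/3})$ by (a), because $g$ is independent of $(A,z,c)$. Applying (8) three times, we get
$$a\Psi(c,\delta)=\Psi(z,r_2)-\Psi(z,r_1)+O_\prec(r_1^{5/3}).$$

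The function $\Psi(z,\cdot)$ is convex and vanishes at 0. Therefore
$$\Psi(z,r_2)-\Psi(z,r_1)\ge\Big(\frac{r_2}{r_1}-1\Big)\Psi(z,r_1)\ge\frac{\delta^2}{3r_1^2}\Psi(z,r_1)\succ\sqrt n\,\delta^2.$$
The error is negligible, since $r_1^{5/3}\le t^{-1/6}\sqrt n\,\delta^2$. This proves (9) at scale $\delta$. The map $t\mapsto t^{11/10}$ leads from $n^\eta$ to $n^{3/2}$ in a number of steps that depends only on $\eta$, so (9) holds on the whole range.

Finally, $\delta g^td\ge\delta g^td-\ell(d)=H_{c,\delta}(g)\succ\sqrt n\,\delta^2$ by (8) and (9). Inequality (7) then gives $|d|\succ\delta^{2/3}$. □

We apply the theorem as follows. Let $G$ be a standard Gaussian matrix independent of $A$, and let $\alpha,\alpha'$ be fixed vectors at an angle $\varphi\le\pi/4$. Up to positive scalars, $G^t\alpha$ and $G^t\alpha'$ have the form $c$ and $c+(\tan\varphi)g$. For two weights in $\Lambda$, the angle is comparable to their distance.

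### 3.3. THE SIZE OF THE EFFICIENT SET

We first show that a polynomial grid detects every efficient vertex. The idea of separating vertices by the product of a multiplier and a slack, each bounded below by a perturbation argument, is taken from Bach and Huiberts (2025).

LEMMA 3.3. *For every $D$ there is an integer $N$, polynomial in $n$, such that the following holds with probability at least $1-n^{-D}$. For every feasible basis $B$ and every $\lambda\in\Lambda_B$, some $\mu\in\Lambda(N)\cap U(\lambda,n^{-2})$ has $x_\mu=x_B$. In particular, w.o.p. every vertex with a nonempty region is efficient.*

*Proof.* Call $B$ *relevant* if it is feasible, $\Lambda_B\ne\varnothing$, $\|A_B\|\le K_0\sqrt n$ and $|x_B|\le K_0$. For $\tau\le1$, call a relevant basis *$\tau$-good* if all its nonbasic slacks are at least $\tau$ and $(A_B^t)^{-1}C^t\lambda_B\ge\tau e$ for some $\lambda_B\in\Lambda$. Let $M$ and $M_\tau$ count these two kinds of bases.

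Fix $A_B$ satisfying the two norm bounds. The conditions on slacks then depend only on the other rows, and those on multipliers only on $C$. Given feasibility, some slack is below $\tau$ with probability at most $K\tau n$.

Adding $\tau e^tA_B$ to every row of $C$ raises every multiplier by $\tau$, for all $\lambda\in\Lambda$. This translation has norm at most $K\tau n$. On $\{|C|\le n\}$ it therefore multiplies the Gaussian density by at least $1-K\tau n^2$. Also $\Pr(|C|>n)\le\exp(-n^2/4)$. Summing over bases, we obtain
$$\mathbb E(M-M_\tau)\le\tau n^3\,\mathbb EM+2^m\exp(-n^2/4).\tag{10}$$

If $B\ne B'$ are $\tau$-good, some row of $B$ has slack at least $\tau$ at $x_{B'}$. Hence
$$\lambda_B^tC(x_B-x_{B'})\ge\tau^2.\tag{11}$$
Adding the symmetric inequality gives $|\lambda_B-\lambda_{B'}|\ge\tau^2/(Kn)$ when $|C|\le n$. For $\tau=n^{-4}$, packing gives $M_\tau\le n^{9k}$ on that event. Since always $M_\tau\le2^m$, (10) yields $\mathbb EM\le3n^{9k}$.

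Now take $\tau=n^{-9k-4-D}$. By (10), with probability at least $1-n^{-D}$ we have $M=M_\tau$, $A$ is regular and $|C|\le n$. By (11), $x_B$ is then the unique optimum for every $\mu'\in\Lambda$ within $\tau^2/(Kn)$ of $\lambda_B$. For $\lambda\in\Lambda_B$, it is also the unique optimum for the weights $(1-n^{-2})\lambda+n^{-2}\mu'$. These weights lie in $U(\lambda,n^{-2})$ and include a relative ball of inverse polynomial radius. Such a ball contains a point of $\Lambda(N)$ for a suitable polynomial $N$. □

THEOREM 3.2. *For $\lambda\in\Lambda$ and $\delta\ge n^{-3/2}$, the number of feasible bases whose regions meet $U(\lambda,\delta)$ is $\prec(\delta n^{3/2})^{k-1}$.*

*Proof.* We may assume $\delta\le1$. Fix $D$ and $0<\eta<1/6$, take $N$ from Lemma 3.3, and put $\delta_0=n^{-3/2-3\eta}$. The given box is covered by $K(\delta/\delta_0)^{k-1}\le n^{2k}$ boxes of radius $\delta_0$. Since $D$ and $\eta$ are arbitrary, it suffices to prove the following for each fixed $\lambda$: with probability at least $1-n^{-D}$, the weights
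$$\mu\in\Gamma=\Lambda(N)\cap U(\lambda,2\delta_0)$$
have at most $n^\eta$ distinct optimal bases $B_\mu$.

Let $B$ and $y$ be the optimal basis and multipliers for $c=C^t\lambda/|\lambda|$. Let $u(\mu)$ be the slack vector of $x_\mu$.

*Each $B_\mu$ differs from $B$ in boundedly many rows.* Theorem 3.1(a) gives
$$\sum_{i\in B}y_iu_i(\mu)=\ell(x_\mu-x_\lambda)\prec n^{-5/2-3\eta}.$$
So w.o.p. every $i\in B\setminus B_\mu$ has $y_i\le n^{-3/2-\eta}$ or $u_i(\mu)\le n^{-1-\eta}$. Apply Lemma 3.1(b) at $\lambda$ and at all $\mu\in\Gamma$. For a constant $q$, with probability at least $1-n^{-D-1}$, we get $|B\setminus B_\mu|\le q$ for all $\mu\in\Gamma$.

*Few rows take part in these differences.* Let $I$ be the union over $\mu\in\Gamma$ of the symmetric differences of $B$ and $B_\mu$. We use the leave-one-out device familiar from the cavity method. Let $X^i$ be the polyhedron with row $i$ deleted, and let $x^i(\cdot)$ be its optimizer. All preceding results apply to $X^i$, with $2\rho$ in place of $\rho$. Put
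$$\zeta_i(\mu)=a_i^tx^i(C^t\mu)-b_i.$$
Outside a negligible event, $i\in B_\mu$ exactly when $\zeta_i(\mu)>0$, and otherwise $u_i(\mu)=-\zeta_i(\mu)$.

The row $a_i$ is independent of $X^i$ and $C$. Hence Theorem 3.1(a) gives $|\zeta_i(\mu)-\zeta_i(\lambda)|\prec1/n$. For $i\in I$ the sign of $\zeta_i$ changes, so
$$\max_{i\in I}|\zeta_i(\lambda)|\prec1/n.$$

Fix a small $\eta'>0$. W.o.p. every $i\in I\setminus B$ has $u_i(\lambda)\le n^{-1+\eta'}$. To treat $i\in I\cap B$, put $s=n^{-3/2+\eta'}$ and $x'=x^i(c-sa_i)$. Theorem 3.1(b) for $X^i$, with $g=-a_i$, shows that
$$a_i^t\big(x^i(c)-x'\big)\succ n^{-1+\eta'}$$
for all rows $i$ simultaneously. For $i\in I\cap B$ it follows that $a_i^tx'<b_i=a_i^tx_\lambda$.

On the other hand, $x_\lambda$ maximizes $c-y_ia_i$ over $X^i$. Adding the optimality inequalities for $x_\lambda$ and $x'$ gives $(s-y_i)\,a_i^t(x_\lambda-x')\ge0$, and so $y_i\le s$.

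Thus $|I|\le\nu(n^{\eta'})\prec n^{\eta'}$ for every small $\eta'$, that is, $|I|\prec1$. The number of bases $B_\mu$ is at most $(|I|+1)^{2q}$, which is at most $n^\eta$ with the required probability. □

COROLLARY 3.1. *The number of efficient extreme points of $P$ and the number of its maximal efficient faces are both $\approx n^{3(k-1)/2}$.*

*Proof.* Theorem 3.2 with $\delta=1$ bounds the number of vertices from above. For the lower bound, take positive weights with spacing $n^{-3/2+\eta}$ in a small fixed box. By Theorem 3.1(b), w.o.p. they give distinct vertices.

Cover $\Lambda$ by $Kn^{3(k-1)/2}$ boxes of radius $n^{-3/2}$. Each box meets $\prec1$ regions. All vertices of an efficient face are optimal for one common weight, so the face has $\prec1$ vertices. This gives the lower bound for maximal efficient faces.

Almost surely, $C$ has rank $k$ on the direction space of every face of dimension at least $k$. Such a face is not optimal for any weight. An efficient face is therefore determined by at most $k$ of its vertices, and each box accounts for $\prec1$ efficient faces. □

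### 3.4. NEARLY OPTIMAL WEIGHTS ARE SCARCE

The next theorem is what makes pruning effective. Its proof shows that separated weights have quantitatively affinely independent optimizers, after a small correction. This is a form of the local nondeterminism of Berman (1973).

THEOREM 3.3. *Fix $\beta,\eta>0$ with $3\eta\le\beta$, and put $L=\lceil n^\beta\rceil$. Let*
$$n^{-3/2}L^{6k+12}\le\delta\le1/L,\qquad\sigma=\delta/L.$$
*Let $\Gamma\subseteq U(\lambda_0,2k\delta)$ be a deterministic set with pairwise distances at least $n^{3\eta}\sigma$. Then*
$$\#\Big\{\lambda\in\Gamma:\ v^tx_\lambda\ge\max_{\mu\in\Gamma}v^tx_\mu-n^\eta\sigma^{2/3}\Big\}\prec1.$$

*Proof.* Note that $|\Gamma|\le KL^{k-1}$. We proceed in four steps.

*(i) Moving the weights onto a small sphere.* Put $r=L\delta=L^2\sigma\le1$, $a=\sqrt{1+r^2}$ and $\hat\lambda=\lambda_0/|\lambda_0|$. Take an independent standard Gaussian vector $z$ and $k\times n$ matrix $G$. We may realize $C$ by
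$$C^t\hat\lambda=(z+rG^t\hat\lambda)/a,\qquad C^t\tau=G^t\tau\quad\text{for }\tau\perp\hat\lambda.$$
Each $\lambda\in\Gamma$ is a positive multiple of $\hat\lambda+\tau_\lambda$, with $\tau_\lambda\perp\hat\lambda$ and $|\tau_\lambda|\le K\delta$. Hence $C^t\lambda$ is a positive multiple of $z+rG^t(\hat\lambda+a\tau_\lambda/r)$.

The vector $\hat\lambda+a\tau_\lambda/r$ has length $1+O(L^{-2})$. Let $\theta_\lambda$ be its normalization, and define
$$f(g)=x(z+rg),\qquad f_\lambda=f(G^t\theta_\lambda).$$
The normalization turns the vector of coefficients of $(z,G)$ by an angle $O(r/L^2)=O(\sigma)$. Theorem 3.1(a) and the independence of $v$ give
$$|v^t(x_\lambda-f_\lambda)|\prec\sigma^{2/3}.\tag{12}$$
The pairwise distances of the $\theta_\lambda$ are $O(1/L)$, and at least $s_0=n^{3\eta}\sigma/(Kr)$.

*(ii) Concentration of distances.* Condition on $(A,z)$, and let $\gamma_p$ be the coefficients of $f$ in (G4). For unit vectors with $|\theta-\theta'|=s\le1/2$, put $F=|f(G^t\theta)-f(G^t\theta')|$. Then
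$$\Delta(s):=\mathbb E[F^2\mid A,z]=2\sum_p\gamma_p\big(1-(1-s^2/2)^p\big).$$

By (G1), w.o.p. $G$ lies within $\log n$ of a matrix at which $F$ is at most its conditional median. Likewise it lies within $\log n$ of one at which $F$ is at least that median. Apply (5) at $z+rG^t\theta$ and at $z+rG^t\theta'$, which are standard Gaussian vectors multiplied by $a$. It follows that $F$ differs from its median by $O_\prec(\omega)$, where
$$\omega=n^{-1/4}r^{1/2}=r^{2/3}(rn^{3/2})^{-1/6}\le\sigma^{2/3}L^{-k-2/3}.$$
As $F$ is bounded, we also have $F=\Delta(s)^{1/2}+O_\prec(\omega)$. Combining this with Theorem 3.1 gives
$$\Delta(s)\approx(rs)^{4/3}\quad\text{if }rs\ge\sigma,\qquad\qquad|F^2-\Delta(s)|\prec\omega r^{2/3}\le\sigma^{4/3}L^{2/3-k}.\tag{13}$$

*(iii) Affine independence.* Put $p_0=s_0^{-2}\log^2n$ and $s=n^{-\eta}s_0$. For $p\le p_0$,
$$1-(1-s^2/2)^p\le ps^2/2\le Kn^{-2\eta}(\log^2n)\big(1-(1-s_0^2/2)^p\big).$$
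Therefore
$$2\sum_{p>p_0}\gamma_p\ge\Delta(s)-Kn^{-2\eta}(\log^2n)\,\Delta(s_0).$$
By (13), the subtracted term is $\prec n^{-2\eta/3}\Delta(s)$. Hence
$$\sum_{p>p_0}\gamma_p\succ(rs)^{4/3}\approx n^{8\eta/3}\sigma^{4/3}.\tag{14}$$

Let $t\in R^\Gamma$ have zero sum. By (13) and the bound on $|\Gamma|$, simultaneously for all such $t$,
$$\Big|\sum_\lambda t_\lambda f_\lambda\Big|^2=-\frac12\sum_{\lambda,\mu}t_\lambda t_\mu|f_\lambda-f_\mu|^2=\sum_p\gamma_p\sum_{\lambda,\mu}t_\lambda t_\mu(\theta_\lambda^t\theta_\mu)^p+O_\prec(\sigma^{4/3})|t|^2.$$
Each matrix with entries $(\theta_\lambda^t\theta_\mu)^p$ is positive semidefinite. For $p>p_0$ it has unit diagonal and off-diagonal entries in $[0,\exp(-\frac12\log^2n)]$, so its least eigenvalue is at least $1/2$. By (14), w.o.p.
$$\Big|\sum_\lambda t_\lambda f_\lambda\Big|\ge\kappa|t|\quad\text{whenever }e^tt=0,\qquad\text{where }\kappa=n^{5\eta/4}\sigma^{2/3}.\tag{15}$$

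*(iv) Counting.* Condition on $(A,z,G)$ satisfying (15). The vector $(v^tf_\lambda)_{\lambda\in\Gamma}$ is Gaussian, with covariance at least $\kappa^2$ times the identity on $e^\perp$. Modulo multiples of $e$, it thus has the law of $Y+\kappa\xi$, where $\xi$ is standard Gaussian and independent of $Y$. Adding a multiple of $e$ does not change distances to the maximum.

By (12), w.o.p. every weight counted in the theorem has $v^tf_\lambda$ within $2n^\eta\sigma^{2/3}\le\kappa\log^{-2}n$ of $\max_\mu v^tf_\mu$. Condition on $Y$ and apply Lemma 2.1. □

## 4. The Algorithm

Theorem 3.1 says how much the objective of $Q$ can improve near a weight that has been evaluated. Theorem 3.3 says that few weights survive the resulting test. Once the mesh is fine enough, Theorem 3.2 lets us examine every remaining vertex.

### 4.1. STATEMENT OF THE ALGORITHM

Fix $0<\varepsilon\le1$, and put
$$\beta=\frac{\varepsilon}{12k^2},\qquad\eta=\beta^2,\qquad L=\lceil n^\beta\rceil.$$
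Let $S$ be the least positive integer with $L^{-S}<n^{-3/2}L^{6k+12}$.

**Step 0. (Initialization)**
Set $s=1$ and $W_1=\Lambda(L)$.

**Step 1. (Evaluation)**
For each $\lambda\in W_s$, solve $\max\{\lambda^tCx:x\in X\}$ to obtain $x_\lambda$. If one of these programs is unbounded, STOP with failure. Otherwise let $\alpha_s=\max_{\lambda\in W_s}v^tx_\lambda$.

**Step 2. (Pruning)**
Keep the weights
$$W_s'=\{\lambda\in W_s:v^tx_\lambda\ge\alpha_s-n^\eta L^{-2s/3}\}.$$
If $s=S$, go to Step 4.

**Step 3. (Refinement)**
Set
$$W_{s+1}=\Lambda(L^{s+1})\cap\bigcup_{\lambda\in W'_s}U(\lambda,2kL^{-s}).$$
Increase $s$ by one and go to Step 1.

**Step 4. (Local enumeration)**
For each $\lambda\in W_S'$, list the feasible bases whose regions meet $U(\lambda,kL^{-S})$. Return a listed vertex that maximizes $v^tx$, and STOP.

Step 4 is ordinary parametric pivoting, started at $x_\lambda$. At a basis $B$, we follow edge $i$ if some weight in the box makes all multipliers nonnegative and the $i$th multiplier zero. This reaches every required basis. Indeed, the box is connected and covered by finitely many closed regions, and the vertices optimal for any one weight are connected by edges of the optimal face.

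Each edge test has $k$ variables and $O(n)$ constraints, so it takes $O(n)$ operations (Megiddo (1984)). Including the inversion of $A_B$ and the ratio tests, a visit to a basis costs $O(n^3)$ operations.

### 4.2. CORRECTNESS AND COST OF THE ALGORITHM

THEOREM 4.1. *In the model of Section 2.1, for every fixed $0<\varepsilon\le1$, the following holds w.o.p. The algorithm returns an exact global optimum of $Q$. It solves at most $n^\varepsilon$ linear programs in Step 1 and visits at most $n^\varepsilon$ bases in Step 4. Its work outside those linear programs is $O(n^{3+\varepsilon})$ arithmetic operations.*

*Proof.* For large $n$ we have $S\ge2$ and $L^{-S}\ge n^{-3/2}$. In particular $S\le3/(2\beta)$.

*Correctness.* Fix $D$ and take $N$ from Lemma 3.3. With probability at least $1-n^{-D}$, an optimal vertex of $Q$ equals $x_\mu$ for some $\mu\in\Lambda(N)$. For each $s\le S$ choose $\lambda_s\in\Lambda(L^s)$ with $|\lambda_s-\mu|_\infty\le kL^{-s}$.

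The weight $\mu$ is random, but there are only polynomially many possible pairs $(\mu,\lambda_s)$. Theorem 3.1(a), the independence of $v$ and a union bound therefore give, w.o.p.,
$$v^tx_{\lambda_s}\ge v^tx_\mu-n^\eta L^{-2s/3}\qquad(s\le S).$$
Every evaluated point is efficient, so $\alpha_s\le v^tx_\mu$. Thus $\lambda_s\in W_s$ implies $\lambda_s\in W_s'$. This in turn implies $\lambda_{s+1}\in W_{s+1}$, because $|\lambda_{s+1}-\lambda_s|_\infty\le2kL^{-s}$.

By induction $\lambda_S\in W'_S$, so Step 4 lists $x_\mu$. All listed vertices are efficient by Lemma 3.3, and hence the output is optimal. The algorithm does not depend on $D$, so this holds w.o.p.

*Cost.* Fix $s<S$ and $\lambda\in\Lambda(L^s)$. Partition the points $\mu$ of $\Lambda(L^{s+1})\cap U(\lambda,2kL^{-s})$ according to the first $k-1$ entries of $L^{s+1}\mu$ modulo $\lceil n^{3\eta}\rceil$. There are at most $Kn^{3\eta(k-1)}$ classes, and each satisfies the hypotheses of Theorem 3.3 with $\delta=L^{-s}$. The conclusion of that theorem holds simultaneously for all $s$, $\lambda$ and classes.

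If $\lambda\in W'_s$, then $\alpha_{s+1}$ is at least the maximum over each of its classes. So w.o.p. at most $n^{3\eta k}$ points of its box survive at level $s+1$. It follows that
$$|W'_s|\le L^{k-1}n^{3\eta kS}\le n^{6k\beta}\qquad(s\le S).$$
Step 1 therefore solves at most $Kn^{6k\beta}L^{k-1}\le n^\varepsilon$ programs in total.

By Theorem 3.2, simultaneously for all $\lambda\in\Lambda(L^S)$, the box of Step 4 meets $\prec L^{(6k+12)(k-1)}$ regions. Since
$$6k+(6k+12)(k-1)<12k^2,$$
Step 4 visits at most $n^{12k^2\beta}=n^\varepsilon$ bases. The operation count follows from Section 4.1. □

COROLLARY 4.1. *With $A$, $b$ and $C$ as in Section 2.1, each of the following is computed exactly, w.o.p., within the bounds of Theorem 4.1:*

*(a) an optimum of $Q$ for any nonzero $v$ chosen independently of $(A,C)$;*

*(b) the nadir value $\min\{c_i^tx:x\in E^P\}$ for any row $c_i^t$ of $C$.*

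*Proof.* (a) Rescale $v$ to have the length of an independent standard Gaussian vector. This does not change the optimal solutions. A uniformly random rotation of $R^n$ then turns $(A,C,v)$ into an instance of our model. The algorithm commutes with rotations.

(b) We use the reduction to $k-1$ criteria of Ehrgott and Tenfelde-Podehl (2003). Let $P_i$ be $P$ without criterion $i$. Suppose that $x$ is optimal for $\lambda>0$, and let $x'$ be optimal for the same weights with $\lambda_i$ replaced by 0. Then $x'$ is efficient for $P_i$, and adding the two optimality inequalities gives $c_i^tx'\le c_i^tx$.

Conversely, each efficient vertex of $P_i$ has a nonempty region in $P$. It is thus efficient for $P$ w.o.p., by Lemma 3.3. So the nadir value is obtained by solving $Q$ for $P_i$ with $v=-c_i$. For $k\ge3$ this is an instance of our model, and for $k=2$ it is one linear program. □

## 5. Conclusions

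In the Gaussian model with fixed $k$ and proportional dimensions, finding the best efficient point is much cheaper than generating the efficient set. Any listing of its extreme points or maximal faces has $n^{3(k-1)/2+o(1)}$ entries. Yet an exact optimum of $Q$ is found with $n^\varepsilon$ linear programs, for any fixed $\varepsilon>0$.

The result also supplies an initial solution with a guarantee, which Jorge (2005) noted was lacking for his starting heuristic. In our model his algorithm, started at our output, stops w.o.p. after a single bilinear program. That program then serves only to certify optimality, and we have not bounded its cost.

Our statements are asymptotic. We have neither tuned the constants nor run numerical experiments. It remains open whether optimality can be certified with an exponent independent of $k$. It is also open whether the results extend to sparse data, or to a vector $v$ that is a general linear combination of the criteria.
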